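# Optimal Metric-Based Model Selection without Held-Out Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose an arbitrary learning algorithm fits $K$ hypotheses to all $t$ labeled examples, and unlabeled data supply the distances between hypotheses. We determine, up to universal constants, how close a selection method can come to the best of these hypotheses. The minimax regret is $\min\{1,(\kappa\ln^2K/t)^{1/8}\}$. Here $\kappa$ measures how hard it is to forge one example, and it is bounded when labels are noisy or examples are lost at random. The lower bound holds even for methods tailored to the learner. It is attained by choosing the hypothesis nearest to a learned origin, with no assumption on stability, complexity or training error, and with an optimal number of refits. The same rate is optimal for conditional density estimation, and its square is optimal for model combination. For the narrower case of Gaussian regression with a fully known domain distribution, we place the rate between $t^{-1/6}$ and $t^{-1/8}$.

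**Keywords:** model selection, model combination, unlabeled examples, minimax rates

## 1. Introduction

A supervised learner often produces several hypotheses $h_1,\ldots,h_K$ from one training sample, for example one for each polynomial degree or regularization level. One of them must then be chosen, although every label has already been used in fitting.

The standard remedies each give something up. *Complexity penalization* requires hypothesis classes of known, limited capacity. *Hold-out testing* applies to any learner, but evaluates hypotheses fitted to part of the data. *Cross-validation* carries its verdict over to the full-sample hypotheses when the learner is stable.

Schuurmans and Southey (2002) proposed to use instead the distances between hypotheses, which can be measured on unlabeled data. They judged a method by comparing the hypothesis it selects with the best one *actually fitted to the given sample*. Their procedure TRI is within a factor of 3 of that benchmark, under two assumptions that often fail in their own experiments. They closed by asking whether their methods make the best possible use of the distances, and how to handle zero training error and model combination.

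In this paper we find the best possible worst-case guarantee for their benchmark. We allow every learner. Besides a second moment bound, we assume only that one can generate "blank" examples whose $\chi^2$-divergence from real examples is at most $\kappa$. The minimax regret is then of order

$$\rho=\min\Big\{1,\ \Big(\frac{\kappa\ln^2K}{t}\Big)^{1/8}\Big\} \tag{1}$$

simultaneously in $t$, $K$ and $\kappa$. In particular, some condition like the one on $\kappa$ is necessary, because the regret stays constant when $\kappa\ge t$.

The exponent may be unexpected. About $\sqrt{t/\kappa}$ examples can be replaced by blanks without the learner noticing. This amounts to a free test set and suggests the rate $t^{-1/4}$. But that test set evaluates a *refitted* hypothesis, which may be unrelated to the original one. We show that passing from one to the other costs exactly a further square root.

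Section 2 sets up the problem. Section 3 gives a selection procedure and matching lower bounds for its regret and its number of refits. It also treats one special case where our bounds do not meet. Section 4 finds the optimal rate for model combination, and Section 5 turns to classification and conditional density estimation.

## 2. Metric structure and blank examples

The sample $S$ consists of $t$ independent examples $\langle x,y\rangle$ from a distribution $\mathrm P$. Labels are real numbers or vectors, with $E|y|^2<\infty$. Hypotheses belong to a closed linear subspace $H$ of $L_2(\mathrm P_X)$, which may be the whole space. We write

$$(g,h)=E[g(x)\cdot h(x)],\qquad d(g,h)=\|g-h\|,\qquad d(h,\mathrm P_{Y|X})=\big(E|h(x)-y|^2\big)^{1/2}.$$

As in the propositions of Schuurmans and Southey, distances within $H$ are known exactly. Inner products are then known as well.

Let $f$ be the best predictor in $H$. Then $(v,f)=E[y\cdot v(x)]$ for $v\in H$, and

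$$d(h,\mathrm P_{Y|X})^2=d(h,f)^2+d(f,\mathrm P_{Y|X})^2. \tag{2}$$

A *learner* $A$ is any measurable, possibly randomized, map from samples of size $t$ to lists $h_1,\ldots,h_K\in H$, where $K\ge2$. A method that selects $h_{\hat k}$ from $A(S)$ has *regret*

$$d(h_{\hat k},f)-\min_k d(h_k,f).$$

By (2), this also bounds the corresponding difference in $d(\cdot,\mathrm P_{Y|X})$.

We make two assumptions, neither of which concerns the learner.

**(M)** $E(y\cdot v(x))^2\le\|v\|^2$ for all $v\in H$.

For real labels this holds whenever $E[y^2|x]\le1$. Taking $v=f$ shows that $\|f\|\le1$. The hypotheses may be unbounded and heavy tailed.

**(B)** We can sample from a distribution $\mathrm B\ll\mathrm P$ with $E_{\mathrm P}(d\mathrm B/d\mathrm P)^2\le1+\kappa$, where $\kappa\ge1$.

Draws from $\mathrm B$ are called *blanks*. They are available in three common situations.

- *Gaussian noise.* Suppose the regression function is bounded by $b$ and the noise is $N(0,\sigma^2)$. An unlabeled point with an independent $N(0,\sigma^2)$ label is a blank, with $\kappa=e^{b^2/\sigma^2}$.
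- *Noisy classes.* Suppose both labels $\pm1$ have probability at least $\tau$ at every $x$. An unlabeled point labeled by a fair coin is a blank, with $\kappa=1/(2\tau)$.
- *Lost examples.* Suppose each example is lost with probability $\tau\le1/2$, and is then recorded as a null pair $\langle x_0,0\rangle$ at which all hypotheses vanish. This says that the usable sample size is binomial. The null pair is a blank, with $\kappa=1/\tau-1$. No label noise is needed, and unlabeled data enter only through the distances.

Throughout, $W=\sqrt{t/\kappa}$ and $\lambda=\ln 2K$. Thus $\rho=\min\{1,(\ln K/W)^{1/4}\}$.

## 3. Model selection

### 3.1. Strategy: Right angles

Consider the triangle formed by a hypothesis $h_k$, the target $f$ and an origin function $\phi$. If the angle at $\phi$ were a right angle for every $k$, the hypothesis nearest to $\phi$ would also be nearest to $f$. This would hold however far $\phi$ is from $f$.

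To measure the departure from right angles, put

$$v_k=\frac{h_k-\phi}{\|h_k-\phi\|},\qquad \alpha_k=(v_k,f-\phi),\qquad \Delta=\max_k|\alpha_k|,$$

with $v_k=0$ if $h_k=\phi$. Then

$$d(h_k,f)^2=d(h_k,\phi)^2+d(\phi,f)^2-2\alpha_k\,d(h_k,\phi). \tag{3}$$

**Lemma 1.** *The hypothesis nearest to $\phi$ has regret at most $4\Delta$.*

**Proof:** Let $r_k=(d(h_k,\phi)^2+d(\phi,f)^2)^{1/2}$. By (3), $|d(h_k,f)^2-r_k^2|\le2\Delta r_k$, so $|d(h_k,f)-r_k|\le2\Delta$. The selected index minimizes $r_k$. □

Given $m$ further examples, we can *correct* an origin as follows. Let $\hat a_k$ be the average of $y\cdot v_k(x)$ over these examples, with each term clipped to $[-\sqrt{m/\lambda},\sqrt{m/\lambda}]$. Put $\hat\alpha_k=\hat a_k-(v_k,\phi)$, and let $j$ maximize $|\hat\alpha_j|$. The corrected origin $\phi^+$ is the projection of $\phi+\hat\alpha_jv_j$ onto the unit ball of $H$.

**Lemma 2.** *If the $m$ examples are drawn from $\mathrm P$ independently of each other and of $\phi,v_1,\ldots,v_K$, then in expectation over them*

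$$E\,d(\phi^+,f)^2\le d(\phi,f)^2-\frac{\Delta^2}{2}+\frac{55\lambda}{m}.$$

**Proof:** Let $a_k=(v_k,f)$ and $\zeta=\max_k|\hat a_k-a_k|$. We bound $\zeta$ by a standard truncation argument (cf. Catoni, 2012).

Put $s=\sqrt{\lambda/m}$, and let $T$ be $s\,y\cdot v_k(x)$ clipped to $[-1,1]$. Since $(|u|-1)_+\le u^2/4$, assumption (M) gives $|ET-sa_k|\le s^2/4$ and $ET^2\le s^2$. Using $e^u\le1+u+u^2$ on $[-1,1]$, we get $Ee^{\pm(T-sa_k)}\le e^{5s^2/4}$. Multiplying over examples and summing over signs and indices gives

$$Ee^{\sqrt{m\lambda}\,\zeta}\le2Ke^{5\lambda/4}=e^{9\lambda/4}.$$

Hence $\sqrt{m\lambda}\,\zeta$ exceeds $9\lambda/4+u$ with probability at most $e^{-u}$, and its $L_2$ norm is at most $9\lambda/4+\sqrt2$. Since $\lambda\ge\ln4$, this gives $E\zeta^2\le11\lambda/m$.

The projection cannot increase the distance to $f$, and $\|v_j\|\le1$. Therefore

$$d(\phi^+,f)^2\le d(\phi,f)^2-2\hat\alpha_j\alpha_j+\hat\alpha_j^2\le d(\phi,f)^2-\alpha_j^2+\zeta^2.$$

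The choice of $j$ gives $\Delta\le|\alpha_j|+2\zeta$, so $\alpha_j^2\ge\Delta^2/2-4\zeta^2$. Substituting and taking expectations proves the lemma. □

We have no further examples, so we take them out of $S$ and hide their absence with blanks. The next bound is a version of the shuffling argument for sample amplification (Axelrod et al., 2022).

**Lemma 3.** *Form $S'$ from $S\sim\mathrm P^t$ by overwriting $m$ uniformly chosen positions with independent blanks. The overwritten examples have law $\mathrm P^m$ and are independent of $S'$. The laws of $S'$ and $S$ are within total variation distance $m/W$.*

**Proof:** The first claim holds conditionally on the chosen positions. For the second we may assume $m\le W$.

Let $g=d\mathrm B/d\mathrm P$. The density of $S'$ with respect to $\mathrm P^t$ is the average of $\prod_{i\in I}g(x_i,y_i)$ over all $m$-sets $I$. For independent uniform $m$-sets $I,I'$, the second moment of this density is at most

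$$E(1+\kappa)^{|I\cap I'|}=\sum_j\kappa^jE\binom{|I\cap I'|}{j}\le\sum_j\binom mj\Big(\frac{\kappa m}{t}\Big)^j\le e^{m^2/W^2}.$$

By Cauchy–Schwarz, the total variation distance is at most $\frac12(e^{m^2/W^2}-1)^{1/2}\le m/W$. □

Repeating this exchange gives a selection procedure, named after Pythagoras (figure 1).

> **Procedure PYT**
> - Given the learner $A$, the sample $S_0=S$ and integers $m,L$, draw $J$ uniformly from $\{0,\ldots,L\}$.
> - For $j=1,\ldots,J$, form $S_j$ from $S_{j-1}$ by overwriting $m$ uniformly chosen positions with fresh blanks. Call the overwritten examples $V_j$.
> - Set $\phi=0$. For $j=J,J-1,\ldots,1$, run $A$ on $S_j$, and correct $\phi$ using the resulting hypotheses and the examples $V_j$.
> - Among the original hypotheses $A(S)$, choose the one nearest to $\phi$.

*Figure 1.* Right angle model selection procedure.

We take $m=\lceil\sqrt{\lambda W}\rceil$ if $\lambda\le W/4$, and otherwise simply use $\phi=0$. The procedure refits at most $L$ times. It never consults a training error, so interpolating hypotheses need no special treatment.

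**Proposition 1.** *Under* (M) *and* (B), *for every learner, the final origin and the hypotheses $A(S)$ satisfy*

$$E\Delta^2\le\frac{2}{L+1}+180\rho^2. \tag{4}$$

*The expected regret of PYT is therefore at most $6/\sqrt{L+1}+54\rho$. For $L=\lceil\rho^{-2}\rceil$ it is at most $60\rho$.*

**Proof:** If $\lambda>W/4$, then $\rho^2\ge8^{-1/2}$ and $\Delta\le\|f\|\le1$, so (4) holds. Otherwise $m\le2\sqrt{\lambda W}\le W\le t$.

Let $T_j(S)$ be the pair consisting of $A(S)$ and the final origin when $J=j$. This is a randomized map, defined for every $j\ge0$. For such a pair put

$$\Psi=d(\phi,f)^2-\Delta^2/2.$$

Since $\Delta\le d(\phi,f)\le2$, we have $0\le\Psi\le4$. Let $u_j$ and $\delta_j$ be the expectations of $d(\phi,f)^2$ and $\Delta^2$ for $T_j(S)$, when $S\sim\mathrm P^t$.

The origin in $T_{j+1}(S)$ is obtained by computing $T_j(S_1)$ and making one correction with $V_1$. By Lemma 3, $V_1$ is a sample from $\mathrm P$ that is independent of $T_j(S_1)$. Lemma 2 and the total variation bound therefore give

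$$u_{j+1}\le E\Psi(T_j(S_1))+\frac{55\lambda}{m}\le u_j-\frac{\delta_j}{2}+\frac{4m}{W}+\frac{55\lambda}{m}.$$

Only the first exchange is analyzed in this step. Thus it does not matter that later sets $V_j$ may contain blanks.

Now sum over $j=0,\ldots,L$, and use $u_0\le1$ and $u_{L+1}\ge0$:

$$E\Delta^2=\frac1{L+1}\sum_{j=0}^L\delta_j\le\frac2{L+1}+\frac{8m}{W}+\frac{110\lambda}{m}\le\frac2{L+1}+126\sqrt{\frac\lambda W}.$$

Since $\lambda\le2\ln K$, this proves (4). The regret bounds follow from Lemma 1. □

The proof of (4) used only that each $v_k$ has norm at most 1 and is a fixed function of $h_k$ and $\phi$. We use a different choice of directions in Section 5.

### 3.2. Example: Polynomial regression

Let $A$ return the least squares polynomials of all degrees below $t$. Take a target bounded by $b$ and Gaussian noise of variance $\sigma^2$, scaled so that $b^2+\sigma^2\le1$. Take any $\mathrm P_X$ under which the polynomials are square integrable.

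Every hypothesis has true error at least $\sigma$. So the *approximation ratio* of PYT, its true error divided by the smallest true error in the sequence, has expectation at most

$$1+60\rho/\sigma=1+O\big((\ln t)^{1/4}t^{-1/8}\big).$$

This is uniform over targets and domain distributions. Catastrophic choices are also excluded: the triangle inequality bounds the regret by $2d(\phi,f)\le4$ on every sample. Both statements remain true for any other learner with $K\le t$.

### 3.3. Optimality of the rate

We now show that no method improves on (1). The construction contains $G$ independent identification problems, each of which affects the distances by about $G^{-1/2}$. Each problem stays ambiguous while about $G\ln K$ examples arrive. Staggered one after another, they cover $G^2\ln K$ sample sizes, which we match to the fluctuation $W$ in the number of usable examples.

For the staggering to work, progress on each problem must depend only on the total number of usable examples. We arrange this by making the evidence negative. The correct hypothesis is the one for which a rare event never occurs.

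**Proposition 2.** *For all $t\ge1$, $K\ge2$ and $\kappa\ge1$ there are a learner and a family of distributions with the following properties. The distributions satisfy* (M) *and* (B), *and share the same metric and the same blank distribution. Every selection method, even one designed for this learner and family, has expected regret at least $\rho/400$ on some member. The family can be taken in either of two forms:*

(a) *the labels are vectors, and $\mathrm P_X$ is fixed and fully known;*

(b) *the labels lie in $\{-1,0,1\}$, the hypotheses are linear, $Exx^\top=I$, and the blanks are lost examples.*

**Proof:** Set

$$\tau=\frac1{1+\kappa},\qquad G=\max\Big\{2,\Big\lceil\sqrt{6W/\ln K}\Big\rceil\Big\},\qquad\gamma=\frac1G,\qquad q=1-\gamma.$$

Then $G\le4/\rho^2$, so $a:=(1-\tau)\sqrt\gamma\ge\rho/4$. Divide the real interval $(1-\tau)t\pm2W$ into $G$ pieces of length $4W/G$, with left endpoints $n_1,\ldots,n_G$.

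*The distributions.* Take coordinates in $G$ groups, where group $i$ has $M_i+1$ coordinates and $M_i=\lceil Kq^{-n_i}\rceil$. The unknown parameter $\theta$ marks one coordinate $\theta_i$ in each group. Give $\theta$ the uniform prior.

Let $\omega$ be a binary vector that is zero on marked coordinates and has independent Bernoulli$(\gamma)$ entries elsewhere. Define $U$ by

$$U_{ij}=(\gamma-\omega_{ij})/\sqrt\gamma.$$

Unmarked entries have mean 0 and variance $1-\gamma$. The $G$ marked entries all equal $\sqrt\gamma$. Thus $EUU^\top$ is block diagonal, with blocks $(1-\gamma)I$ and $\gamma\mathbf 1\mathbf 1^\top$. In particular $EUU^\top\preceq I$.

For (a), let $y$ be independent of $x$, equal to 0 with probability $\tau$ and to $U$ otherwise. Let $H$ consist of the constant functions, with standard basis $e_{ij}$. Then (M) holds and

$$f=a\sum_i e_{i\theta_i}.$$

Since $U\ne0$, an unlabeled point with label 0 is a blank with $E(d\mathrm B/d\mathrm P)^2=1/\tau=1+\kappa$.

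*The posterior.* Let $N$ be the number of nonzero labels. Call a coordinate a *survivor* if its $\omega$-entry is zero in all $N$ of them. The likelihood of $\theta$ is zero unless every marked coordinate survives, and otherwise it does not depend on $\theta$. So, given the sample, $\theta_i$ is uniform on the survivors of group $i$.

*An ambiguous group.* We have $\operatorname{Var}N\le t\tau\le W^2$. With probability at least $3/4$, therefore, $N$ lies in one of the $G$ pieces, say piece $i$. Given $N$, the number $D$ of unmarked survivors in group $i$ is binomial with mean $M_iq^N$. Since $q^G\ge1/4$ and $G^2\ln K\ge6W$,

$$1\le K\,4^{-4W/G^2}\le M_iq^N\le K+1.$$

Hence $D=0$ has probability at most $1/e$, and $D\ge6K$ has probability at most $1/4$. Let $\mathcal E$ be the event that $N$ lies in a piece and $1\le D<6K$. This event is determined by the sample, and

$$\Pr(\mathcal E)\ge\frac34\cdot\frac13=\frac14. \tag{5}$$

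*The learner.* On $\mathcal E$ the learner lists $e_{ij}$ for the first $\min\{K,D+1\}$ survivors $j$ of group $i$, repeating entries if necessary. Off $\mathcal E$ it lists arbitrary basis vectors.

Condition on a sample in $\mathcal E$. Whatever the method does, the marked coordinate is listed but not selected with probability

$$\frac{\min\{K,D+1\}-1}{D+1}\ge\frac1{12}. \tag{6}$$

In that case the squared distance of the selected hypothesis to $f$ exceeds the best by $2a$. Both distances are at most 2, so the regret is at least $a/2\ge\rho/8$. The regret averaged over $\theta$ is therefore at least $\rho/384$. This proves (a).

*Real labels.* For (b), identify a vector $h$ with the linear function $x\mapsto h\cdot x$. For $0<\eta<1$, draw an example as follows.

- With probability $\tau$, it is the null pair $\langle0,0\rangle$.
- With probability $(1-\tau)(1-\eta)$, the label $y$ is a fair sign and $x=yU$.
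- With probability $(1-\tau)\eta$, the label is a fair sign and $x$ is an independent centered Gaussian vector with covariance
$$\frac{I-(1-\tau)(1-\eta)EUU^\top}{(1-\tau)\eta}.$$

Then $Exx^\top=I$ for all $\theta$ and $\eta$, so the metric is Euclidean. Assumption (M) holds because $|y|\le1$, and (B) holds with the null pair as blank. The best predictor is $(1-\eta)$ times the one in (a).

Apply the learner above to the vectors $yx$, with an arbitrary list of basis vectors if they are not of the form in (a). Except with probability $t\eta$, the sample can be coupled to equal a sample from (a) with independent signs attached. The regret is at most 2 and is 2-Lipschitz in $f$. Its average over $\theta$ is thus at least $\rho/384-2\eta-2t\eta$, which exceeds $\rho/400$ for small $\eta$. □

The learner in (b) is an ordinary one. When the rare third case does not occur, the survivors are exactly the single features of least training error in their group.

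### 3.4. Optimality of the number of refits

TRI and its companion ADJ never rerun the learner. PYT does, and this cannot be avoided. Call a method an *$L$-refit method* if its only access to the learner is through $A(S)$ and at most $L$ further calls. It may choose the samples for these calls adaptively.

**Proposition 3.** *For every $t$ and every $L$-refit method, there are a learner and a distribution satisfying* (M) *and* (B), *with $\kappa=1$ and $\mathrm P_X$ known, for which the expected regret is at least $1/(17\sqrt{L+1})$.*

**Proof:** Let $G=2(L+1)$, and let $\mathrm P_X$ be uniform on $G$ regions of $2t$ points each. Assign independent fair signs $s(x)$ to the points. Let $y=s(x)$ with probability $3/4$, and $y=-s(x)$ otherwise. Take $H$ to be all functions, so $f=s/2$. Fair coin labels give blanks with $E(d\mathrm B/d\mathrm P)^2=4/3$.

The learner depends on $s$. At each call it draws a fresh uniform region and a fresh fair sign $\beta$. It returns $v$ and $-v$, where $v=\beta\sqrt G\,s$ on the points of that region absent from its input sample, and $v=0$ elsewhere. Then $\|v\|\le1$ and $\beta(v,f)\ge1/(4\sqrt G)$. The two squared distances to $f$ differ by at least $1/\sqrt G$, so the wrong choice costs at least $1/(3\sqrt G)$.

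Draw the regions for all calls in advance. With probability at least $1/2$, no refit uses the region of the original call. On this event, flip the original $\beta$ together with $s$ on the unsampled points of that region. This preserves the joint law and everything the method sees, but reverses the correct choice. So the method errs with conditional probability $1/2$.

Its expected regret, averaged over $s$, is therefore at least $1/(12\sqrt G)\ge1/(17\sqrt{L+1})$. Some fixed $s$ attains this average. □

Propositions 1–3 together show that the minimax regret of $L$-refit methods is of order

$$\rho+(L+1)^{-1/2}$$

for all $t$, $K$, $\kappa$ and $L$, and that PYT attains it.

### 3.5. Gaussian regression with a known domain distribution

Proposition 2 uses either vector labels, or real labels with $\mathrm P_X$ known only through the metric. When the labels are real and $\mathrm P_X$ is fully known, we do not have a matching bound. We can still rule out the rate $t^{-1/4}$. The construction runs many random codes in parallel, each at its capacity, and uses the normal approximation to the information density (cf. Polyanskiy, Poor, & Verdú, 2010).

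**Proposition 4.** *There is a constant $c>0$ such that, for all large $t$, there are a known $\mathrm P_X$ and a learner with $K=2$ with the following property. Every selection method has expected regret at least $c\,t^{-1/6}$ for some target $|f|\le1/2$ observed with $N(0,1/4)$ noise.*

**Proof:** Below, $c$ and $C$ denote positive universal constants whose values may change.

Let $\xi$ be a fair sign and let $y=\xi/2+N(0,1/4)$. Then $\Pr(\xi|y)=(1+\xi\tanh2y)/2$. The variable $\ln(1+\xi\tanh2y)$ has a mean $I>0$, finite moments of all orders, and positive expected conditional variance given $y$.

Set $G=\lceil t^{1/3}\rceil$, $\ell=t/G$ and $M=\lceil e^{I\ell}\rceil$. An input is a uniform region $i\le G$ together with independent fair signs $\xi_1,\ldots,\xi_M$. The target is $\xi_{\theta_i}/2$, and the $\theta_i$ have independent uniform priors. The posterior probability that $\theta_i=j$ is proportional to

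$$\Lambda_{ij}=\prod(1+\xi_j\tanh2y),$$

where the product runs over the examples in region $i$. We show that some posterior probability is often bounded away from 0 and 1.

Condition on $\theta$ and on all the regions and labels in the sample. The $\Lambda_{ij}$ are then independent. For $j\ne\theta_i$ they have a common law with mean 1. The law of $\Lambda_{i\theta_i}$ is this law reweighted by its own value.

Consider the conditional mean and variance of $\ln\Lambda_{i\theta_i}$, and the sum of the third absolute central moments of its terms. Each of these three quantities is a sum of $t$ independent contributions, with expectation proportional to $\ell$ and variance $O(\ell)$. By Chebyshev's inequality, a region is *typical* with probability at least $3/4$. This means that the mean is within $C\sqrt\ell$ of $\ln M$, the variance lies in $[\ell/C,C\ell]$, and the third moment sum is at most $C\ell$.

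The Berry–Esseen theorem bounds the uniform error of the normal approximation to the distribution function by a constant times the third moment sum divided by the variance to the power $3/2$. In a typical region this is $O(\ell^{-1/2})$. The approximating normal density is at least $c\ell^{-1/2}$ within $\sqrt\ell$ of $\ln M$. So for a sufficiently large constant $C_1$ and large $t$,

$$\Pr(M\le\Lambda_{i\theta_i}\le C_1M)\ge\ell^{-1/2},\qquad p:=\Pr(\Lambda_{i\theta_i}\le M)\ge c.$$

Let $T=\sum_{j\ne\theta_i}\Lambda_{ij}$, and let $T'$ retain only the terms that are at most $M$. By the reweighting identity, $ET'=(M-1)p$ and $E(T')^2\le2M^2$. The Paley–Zygmund inequality gives $T\ge pM/4$ with probability at least $p^2/32$. Markov's inequality gives $T>64M/p^2$ with probability at most $p^2/64$.

Thus, in a typical region, the posterior probability $\Lambda_{i\theta_i}/(\Lambda_{i\theta_i}+T)$ lies in a fixed interval $[c_0,1-c_0]$ with probability at least $c/\sqrt\ell\ge c/G$. With probability at least $1/2$, at least half the regions are typical. By conditional independence, with probability at least $c$ some pair $(i,j)$ has posterior probability in $[c_0,1-c_0]$.

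The learner finds the first such pair, if there is one. Let $v=\sqrt G\,\xi_j$ on region $i$ and $v=0$ elsewhere, and let $\epsilon=1/(2\sqrt G)$. Then $\|v\|=1$, and $(v,f)$ equals $\epsilon$ if $j=\theta_i$ and 0 otherwise. The learner returns $h_1=v$ and $h_2=-(1-\epsilon)v$, for which

$$d(h_1,f)^2-d(h_2,f)^2=(2-\epsilon)\big(\epsilon-2(v,f)\big)=\pm(2-\epsilon)\epsilon.$$

Given the sample, each sign has probability at least $c_0$. Any method therefore incurs regret at least $\epsilon/3$ with probability bounded below by a constant. □

## 4. Model combination

Suppose now that we may return any element of $H$. The origin built by PYT is a natural choice, since it is a linear combination of refitted hypotheses. We measure a combination $g$ by its *excess squared error* over the best original hypothesis,

$$d(g,f)^2-\min_kd(h_k,f)^2.$$

The proof of Proposition 2 shows that selection must pay order $\rho$ in this measure too. Combination pays only order $\rho^2$.

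**Proposition 5.** *With $L=\lceil\rho^{-2}\rceil$, the origin of PYT has expected excess squared error at most $182\rho^2$. Conversely, for either family in Proposition 2 there is a learner against which every method has worst-case expected excess squared error at least $\rho^2/1600$.*

**Proof:** Completing the square in (3) gives $d(h_k,f)^2\ge d(\phi,f)^2-\Delta^2$. The upper bound now follows from (4).

For the lower bound take family (a), and let $\bar f$ be the posterior mean of $f$. The learner always lists $\bar f$. On $\mathcal E$, for each of the first $\min\{K-1,D+1\}$ survivors $j$ of the ambiguous group $i$, it also lists $\bar f$ with the block of group $i$ replaced by $ae_{ij}$.

Given a sample in $\mathcal E$, one of these replacements is correct with probability at least $1/12$. That hypothesis improves on the squared error of $\bar f$ by

$$a^2D/(D+1)\ge\rho^2/32.$$

No method has smaller average squared error than the posterior mean. By (5), every method therefore has average excess at least $\rho^2/1536$.

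For family (b), we may assume that the output lies in the unit ball, because projecting onto it can only help. All errors are then bounded, and we let $\eta\to0$ as before. □

## 5. Classification and conditional density estimation

For classifiers and labels with values $\pm1$, the misclassification probability is $d(h,\mathrm P_{Y|X})^2/4$. Also $d(h_k,\phi)\le2$. By (2) and (3), the classifier chosen by PYT has misclassification probability within $2\Delta$ of the best in the list. So under label noise, distances to a learned origin give expected regret $O(\rho)$ for any classifiers, including pruned decision trees. We do not claim that this rate is optimal for the misclassification loss.

For conditional density estimation it is optimal. Let the label set be finite, and let $Q$ be a known positive distribution on it. For a conditional probability model $h$, write $\ell_h(x,y)=\ln(Q(y)/h(y|x))$. Differences in $E\ell_h$ are exactly differences in expected log loss. In place of (M), assume

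$$\mathrm P(y|x)\le4Q(y),\qquad E_{\mathrm P_X\times Q}\,\ell_h^2\le4\quad\text{for every hypothesis }h. \tag{7}$$

**Proposition 6.** *Under* (7) *and* (B), *with $\mathrm P_X$ known, one can select among the $K$ models of any learner with expected log loss regret at most $108\rho$. For all $t$, $K$ and $\kappa$ there is such a problem on which every method has worst-case expected regret at least $\rho/192$.*

**Proof:** Encode the label $y$ as the vector $e_y/(2\sqrt{Q(y)})$, and let $H$ be the whole space. The first condition in (7) gives (M). Use the directions

$$v_k(x)=\Big(\tfrac12\sqrt{Q(y)}\,\ell_{h_k}(x,y)\Big)_y.$$

They have norm at most 1, and $E\ell_{h_k}=4(v_k,f)$. Build the origin as in PYT with these directions and $L=\lceil\rho^{-2}\rceil$. Select the index that minimizes $(v_k,\phi)$. The regret is at most $8\Delta$, and (4) gives the upper bound.

For the lower bound use the construction of Proposition 2(a), where a label is either null or a binary vector $\omega$. Let $Q$ be the label distribution with no marked coordinates. Then $\mathrm P(y|x)\le q^{-G}Q(y)\le4Q(y)$.

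Put $\omega_{ij}=0$ for the null label, and define

$$h_{ij}(y)=Q(y)\,e^{-\sqrt G\,\omega_{ij}}/Z.$$

The normalizer $Z\in[1/2,1]$ is the same for all coordinates. Hence $\ell_{h_{ij}}=\sqrt G\,\omega_{ij}+\ln Z$ has $L_2(Q)$ norm at most $1+\ln2$, and (7) holds.

The expected loss for an unmarked coordinate exceeds that for a marked one by $(1-\tau)\gamma\sqrt G=a\ge\rho/4$. Let the learner list the models $h_{ij}$ for the same survivors as before. By (5) and (6), every method pays this gap with probability at least $1/48$. □

The hard instance is a familiar form of over-fitting. Each model nearly rules out an event that never occurred in training, and only one of them is right to do so.

## 6. Conclusion

We have determined the worst-case price of choosing among arbitrary hypotheses fitted to all the labeled data, when the distances between them are known. It is of order $\rho$ for selection and $\rho^2$ for combination. Order $\rho^{-2}$ refits are necessary and sufficient for a general-purpose selection method to reach the optimal rate.

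Earlier work with unlabeled data includes extensions of the metric-based heuristics (Bengio & Chapados, 2003) and corrected penalties for linear regression (Chapelle, Vapnik, & Bengio, 2002). Kääriäinen (2005) bounds the error of a full-sample classifier by a hold-out error plus a disagreement term, which is small for stable learners. Garg et al. (2021) certify generalization by adding randomly labeled points, under an assumption on how the learner fits them. Other same-sample guarantees rely on stability (Kearns & Ron, 1999) or on the affine form of the estimators (Bellec, 2018).

On the negative side, Luo and Barber (2024) limit what black-box tests can learn about an algorithm. Gastpar et al. (2023, 2024) show that a learner's error can be impossible to estimate from its training sample, using parities and nearly orthogonal classes. Elder (2016) uses codes to create posterior ambiguity in adaptive data analysis. Our lower bounds share the idea of a few surviving candidates, and add the staggered construction that fixes the rate. Feldman et al. (2026) and Talwar (2026) develop general frameworks for such evaluation questions. We know of no earlier minimax rate for the selection problem studied here.

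The ingredients of PYT also have precedents. Hiding forged examples by shuffling comes from sample amplification (Axelrod et al., 2022). Correcting a predictor until a family of tests cannot tell it from the target is the potential argument of Trevisan, Tulsiani, and Vadhan (2009) and Hébert-Johnson et al. (2018). The use of a random stage resembles progressive validation (Blum, Kalai, & Langford, 1999) and the pinning argument of Montanari (2008).

The main question left open concerns real or binary labels with a fully known domain distribution. For Gaussian noise and fixed $K$, we have shown only that the minimax regret lies between $t^{-1/6}$ and $t^{-1/8}$. Our constants are also too large to say anything about samples as small as those in the experiments of Schuurmans and Southey.

## References

Axelrod, B., Garg, S., Han, Y., Sharan, V., & Valiant, G. (2022). On the statistical complexity of sample amplification. arXiv:2201.04315.

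Bellec, P. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics, 46*, 30–59.

Bengio, Y., & Chapados, N. (2003). Extensions to metric-based model selection. *Journal of Machine Learning Research, 3*, 1209–1227.

Blum, A., Kalai, A., & Langford, J. (1999). Beating the hold-out: Bounds for K-fold and progressive cross-validation. In *Proceedings of COLT-99*.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques, 48*, 1148–1185.

Chapelle, O., Vapnik, V., & Bengio, Y. (2002). Model selection for small sample regression. *Machine Learning, 48*, 9–23.

Elder, S. (2016). Challenges in Bayesian adaptive data analysis. arXiv:1604.02492.

Feldman, V., Kale, S., Raman, V., Talwar, K., & Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

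Garg, S., Balakrishnan, S., Kolter, Z., & Lipton, Z. (2021). RATT: Leveraging unlabeled data to guarantee generalization. In *Proceedings of ICML-2021*.

Gastpar, M., Nachum, I., Shafer, J., & Weinberger, T. (2023). Fantastic generalization measures are nowhere to be found. arXiv:2309.13658.

Gastpar, M., Nachum, I., Shafer, J., & Weinberger, T. (2024). Which algorithms have tight generalization bounds? arXiv:2410.01969.

Hébert-Johnson, U., Kim, M., Reingold, O., & Rothblum, G. (2018). Multicalibration: Calibration for the (computationally-identifiable) masses. In *Proceedings of ICML-2018*.

Kääriäinen, M. (2005). Generalization error bounds using unlabeled data. In *Proceedings of COLT-2005*.

Kearns, M., & Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation, 11*, 1427–1453.

Luo, Y., & Barber, R. F. (2024). The limits of assumption-free tests for algorithm performance. arXiv:2402.07388.

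Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications, 19*, 385–403.

Polyanskiy, Y., Poor, H. V., & Verdú, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Transactions on Information Theory, 56*, 2307–2359.

Schuurmans, D., & Southey, F. (2002). Metric-based methods for adaptive model selection and regularization. *Machine Learning, 48*, 51–84.

Talwar, K. (2026). Toward a theory of evaluability. arXiv:2611.10996.

Trevisan, L., Tulsiani, M., & Vadhan, S. (2009). Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proceedings of the IEEE Conference on Computational Complexity, CCC-2009*.
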